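# Strongly polynomial time solvability of integer programs of bounded fractionality

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider families of integer programs, possibly with exponentially many variables, in the arithmetic model without rounding. We show that a family is solvable in strongly polynomial time, given the right-hand side modulo $q$, if and only if it is solvable in polynomial time and its LP relaxations have $1/q$-integral optima for all feasible integral right-hand sides. For packing problems with polynomially bounded $q$, matrix entries and weights, a pseudo-polynomial algorithm already suffices. The bound on the weights can be dropped if $1/q$-integrality persists under all non-negative costs on the elements. The proofs rest on an integral version of the Frank–Tardos decomposition and on a proximity lemma that uses no min-max formula.

## 1 Introduction

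We consider integer programs $\max\{wx : Ax=b,\ x\ge 0,\ x\text{ integral}\}$ in which $A$ describes a combinatorial structure and $b$ consists of arbitrarily large integers. A typical example is the packing of paths between terminals of a graph subject to node-capacities. There is one variable for every path, so $A$ is given only implicitly.

Pap [18] solved this example in strongly polynomial time. Rounding is not an operation of his model, and he observes that the parities of the capacities must then be supplied with the input. He finds a half-integral optimum by the ellipsoid method and a construction of regions around the terminals. He then reduces the integral problem to small capacities by a proximity lemma derived from Mader's min-max formula. Both steps are specific to multiflows.

This leaves two general questions. For which integer programs do the parities, or other residues, permit a strongly polynomial algorithm? And when does an algorithm for small capacities imply one for arbitrary capacities? For large numbers in the objective function there is a general tool, the preprocessing of Frank and Tardos [10]. It does not apply directly to $b$, because changing $b$ changes the solutions, and scaling them back destroys integrality.

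We answer the first question completely, and the second for a broad class of problems.

1. A family is solvable in strongly polynomial time, given $b$ modulo a lattice $\Lambda$, **if and only if** it is solvable in polynomial time and the LP has an integral optimum for every feasible $b\in\Lambda$ (Theorem 5.2). Among polynomially solvable families, parities therefore suffice exactly for the half-integral ones, and no residue is needed exactly for the totally dual integral ones.

2. For packing problems with $1/q$-integral optima, **a pseudo-polynomial algorithm implies a strongly polynomial one**, given $b$ modulo $q$ (Corollary 7.2). Here $q$ and the matrix entries must be polynomially bounded. Moreover, either the weights must be polynomially bounded, or $1/q$-integrality must persist under all non-negative costs on the elements. Theorem 7.1 also allows negative entries, under a condition on the dual polyhedron.

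The first result comes from a preprocessing that does not look at the program. If $A$ has $m$ rows, it writes $b$ as a non-negative integral combination of at most $m+1$ vectors of polynomial bit size. The same combination of *any* optimal solutions for these vectors is optimal for $b$.

The second result is of interest even if rounding is allowed, since its hypothesis does not include a polynomial algorithm. It implies both theorems of [18] without regions or the ellipsoid method.

We give two further applications. Integral dual optima of explicitly given TDI systems can be found in a number of steps polynomial in the size of the integer matrix alone. Also, a common generalization of weighted $b$-matching and weighted linear matroid parity is solvable in strongly polynomial time, given the parities of the capacities.

Our reductions use basis reduction, and their running times are polynomials of high degree. They are not meant to compete with algorithms designed for a single problem.

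## 2 Definitions

A *program* consists of an integer matrix $A$ with $m$ rows and columns $a_P$, where $P$ runs through a finite set $\mathcal P$, together with weights $w\in\mathbb Z^{\mathcal P}$. Write $\mathbb N=\{0,1,2,\dots\}$, and let $\chi$ denote incidence vectors. We consider

$$\mathrm{IP}(b):\qquad \max\{wx : Ax=b,\ x\in\mathbb N^{\mathcal P}\}$$

and its relaxation $\mathrm{LP}(b)$. Their values are $\nu(b)$ and $\nu^*(b)$, with $-\infty$ denoting infeasibility. We always assume that the dual polyhedron

$$D=\{y\in\mathbb R^m : ya_P\ge w_P\text{ for all }P\in\mathcal P\}$$

is non-empty, so that no $\mathrm{LP}(b)$ is unbounded. A column is *tight* at $y$ if $ya_P=w_P$. The integer $\Delta\ge1$ denotes a bound on the absolute values of the entries of $A$.

Let $\Lambda=B\mathbb Z^m$, where $B$ is a non-singular integer matrix. The program is *$\Lambda$-integral* if $\nu(b)=\nu^*(b)$ for all $b\in\Lambda$. For $\Lambda=q\mathbb Z^m$ we call it *$1/q$-integral*. Equivalently, every feasible $\mathrm{LP}(b)$ with $b\in\mathbb Z^m$ has an optimum in $\frac1q\mathbb Z^{\mathcal P}$. These definitions also make sense for rational weights.

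In an *inequality program*, the columns include the $m$ unit vectors with weight zero, called *slacks*. Thus the constraints on the other variables are inequalities. A *packing program* is an inequality program with $A\ge0$.

A *family* assigns a program and a matrix $B$ to every bit string $I$ in some set. The columns have names of length $poly(|I|)$. We assume that $m$ and $B$ can be computed from $I$ in polynomial time, and likewise $a_P,w_P$ from $I$ and the name of $P$. To *solve* $\mathrm{IP}(b)$ means to list the non-zero entries of an optimum, or to report infeasibility. An algorithm doing this for all $I$ and all $b\in\mathbb Z^m$ is *polynomial* if it takes time $poly(|I|,\log(2+\|b\|_1))$. It is *pseudo-polynomial* if it takes time $poly(|I|,\|b\|_1)$.

### 2.1 Examples

A program is $\mathbb Z^m$-integral exactly when the system $yA\ge w$ is totally dual integral (TDI).

Let $T$ be a set of terminals in a graph. A *$T$-path* joins two distinct terminals and has no other terminal. The packing program whose columns are the node sets of $T$-paths, with weight one, is $1/2$-integral. This concerns only the existence of a half-integral optimum: the multiflow polytope has vertices with arbitrarily large denominators [18]. The edge-capacitated program is $\Lambda$-integral for the lattice of capacity vectors with even sum at every non-terminal, by the Lovász–Cherkassky theorem (see [20]).

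### 2.2 Earlier results

Reductions to small capacities have been proved for individual problems, such as $b$-matching (see Gerards [11]) and $T$-paths (Pap [17, 18]). Later work on multiflows includes the combinatorial algorithms of Hirai [12] and of Iwata and Yokoi [14], and the minimum cost results of Babenko and Karzanov [2].

Suppose that $A$ is explicit and rounding is allowed. Then large right-hand sides can be removed by Tardos' algorithm [22] and the proximity theorem of Cook, Gerards, Schrijver and Tardos [6]; see Koutecký, Levin and Onn [15]. The remaining numbers have polynomially many bits but may be exponentially large, so a pseudo-polynomial algorithm does not suffice. Better proximity bounds hold if all circuits of $A$ have small entries; see Ekbatani, Natura and Végh [9]. We make no such assumption.

It is also known that integer programs behave polyhedrally once $b$ is fixed modulo a sufficiently large number; see Cslovjecsek et al. [7]. Theorem 5.1 uses this phenomenon for a prescribed lattice. To our knowledge, neither of the two general results above has been proved before.

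## 3 The model of computation

We use the model of [18, Section 3]. The input consists of bits and *numbers*. A step is a bit operation, or an addition, subtraction, multiplication, exact division or comparison of numbers. An algorithm is *strongly polynomial* if its number of steps is polynomial in the count of input bits and input numbers, and the sizes of the numbers grow by at most a polynomial factor. For us, $I$ is given in bits and the entries of $b$ are numbers.

We call an algorithm *additive* if it neither multiplies nor divides numbers. Each step of such an algorithm at most doubles the largest absolute value, so the growth condition is automatic.

An integer or rational is *short* if it is stored in polynomially many bits. Any polynomial time computation, including rounding, may be applied to short data. A number can be multiplied by a short integer additively, by repeated doubling.

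Put $\ell=|\det B|$, so that $\ell\mathbb Z^m\subseteq\Lambda$. We say that $b$ is *given with its residue modulo $\Lambda$* if the input bits contain a vector $\rho\in\{0,\dots,\ell-1\}^m$ with $b-\rho\in\Lambda$. For $\Lambda=2\mathbb Z^m$ this amounts to knowing the parities.

## 4 An integral version of the Frank–Tardos decomposition

Let $N\ge1$ be an integer. A vector $v$ is *$N$-conformal* to $z\in\mathbb Z^n$ if

$$hz\ge0\ \Longrightarrow\ hv\ge0\qquad\text{for all }h\in\mathbb Z^n\text{ with }\|h\|_\infty\le N.$$

These vectors $v$ form a convex cone. Each non-zero entry of such a $v$ has the sign of the corresponding entry of $z$.

**Theorem 4.1.** *Given numbers $z\in\mathbb Z^n$ and $N$ in binary, an additive algorithm finds in $poly(n,\log N)$ steps a representation*

$$z=\lambda_1v_1+\dots+\lambda_kv_k,$$

*where the $v_i\in\mathbb Z^n$ are short, linearly independent and $N$-conformal to $z$, and the $\lambda_i$ are positive integers.*

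The new point is the integrality of the $\lambda_i$. With rational coefficients the statement is essentially that of Frank and Tardos [10], and the first lemma adapts their argument.

We use simultaneous diophantine approximation [16]. Given $\alpha\in\mathbb Q^n$ and a rational $0<\delta<1$, one can find in polynomial time $p\in\mathbb Z^n$ and an integer $1\le t\le 2^{n^2}\delta^{-n}$ with $\|t\alpha-p\|_\infty\le\delta$.

**Lemma 4.2.** *An additive algorithm finds in $poly(n,\log N)$ steps short, linearly independent integer vectors that are $N$-conformal to $z$ and generate a cone containing $z$.*

*Proof.* We use recursion on the support of $z$. For $z=0$, return the empty set. Otherwise put

$$\eta=\|z\|_\infty,\qquad \delta=\frac1{4nN},\qquad Q=2^{n^2}\delta^{-n}.$$

Binary search gives a short rational vector $\alpha$ with $\|\alpha-z/\eta\|_\infty\le\delta/Q$. It only compares short multiples of the $z_i$ with short multiples of $\eta$. Find $p,t$ for $\alpha,\delta$, and put $z'=tz-\eta p$. Then $\|z'\|_\infty\le2\delta\eta$, and hence

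$$\|z'\|_1\le\frac{\eta}{2N},\qquad \|p\|_\infty\le Q. \tag{1}$$

If $z_i\in\{0,\pm\eta\}$, then $z'_i$ is a multiple of $\eta$, so it is zero by (1). Thus $z'$ has smaller support than $z$. Recursively obtain vectors $u'_j$ for $z'$, say $z'=\sum_j\mu_ju'_j$ with $\mu_j\ge0$. Return $p$ and the vectors

$$u_j=u'_j+N\|u'_j\|_1\,p.$$

In a coordinate with $|z_i|=\eta$, all $u'_j$ vanish and $p_i=\pm t$. This proves linear independence. Since the $u'_j$ agree in sign with $z'$, we have $\sum_j\mu_j\|u'_j\|_1=\|z'\|_1$. Therefore

$$tz=(\eta-N\|z'\|_1)\,p+\sum_j\mu_ju_j,$$

and the coefficients are non-negative by (1).

To check conformality, let $h$ be integral with $\|h\|_\infty\le N$ and $hz\ge0$. Then $\eta\,hp=t\,hz-hz'\ge-\eta/2$, so the integer $hp$ is non-negative. If $hp\ge1$, then $hu_j\ge hu'_j+N\|u'_j\|_1\ge0$. If $hp=0$, then $hz'\ge0$, and so $hu_j=hu'_j\ge0$.

The recursion has at most $n$ levels, and all returned vectors have $1$-norm at most $(1+nNQ)^n$. ∎

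The *index* of linearly independent integer vectors $u_1,\dots,u_k$ is the index of the lattice they generate in $L=\mathbb Z^n\cap\mathrm{span}(u_1,\dots,u_k)$. We shall reduce it to one by stellar subdivisions. This is the classical way of making a cone unimodular; see Bruns and von Thaden [4] for bounds on the resulting vectors. We cannot control which part of a subdivision contains $z$, so the next lemma makes progress in all parts at once.

**Lemma 4.3.** *If the index of $u_1,\dots,u_k$ exceeds one, then one can find in polynomial time a non-zero vector $v=\sum_i\alpha_iu_i\in L$ with $0\le\alpha_i\le1-\frac1{2k}$ for all $i$.*

*Proof.* Compute a basis of $L$ by the Hermite normal form [19, Chapter 5]. Some basis vector has the form $\sum_i(a_i/d)u_i$ with integers $a_i$ and $d\ge2$, where $\gcd(a_1,\dots,a_k,d)=1$. For $1\le t\le d-1$, the vector

$$v(t)=\sum_i\frac{ta_i\bmod d}{d}\,u_i$$

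is a non-zero element of $L$.

Put $e=\lfloor(d-2)/k\rfloor$, and call a pair $(t,i)$ *bad* if $(ta_i\bmod d)\ge d-e$. Fix $i$ and let $g=\gcd(a_i,d)$. As $t$ runs through $0,\dots,d-1$, the residues $ta_i\bmod d$ are the multiples of $g$, each taken $g$ times. Hence $g\lfloor e/g\rfloor\le e$ pairs with this $i$ are bad. Altogether at most $ke<d-1$ pairs are bad.

The number of bad pairs with $t$ in an interval $J$ is

$$\sum_i\sum_{t\in J}\left(\left\lfloor\frac{ta_i+e}{d}\right\rfloor-\left\lfloor\frac{ta_i}{d}\right\rfloor\right).$$

It can be computed in polynomial time by counting lattice points in polygons [3]. Start with $J=\{1,\dots,d-1\}$ and bisect repeatedly, keeping a half with fewer bad pairs than elements. We arrive at a $t$ that is in no bad pair. Since $e+1\ge(d-1)/k\ge d/(2k)$, the vector $v(t)$ is as required. ∎

*Proof of Theorem 4.1.* Assume $z\ne0$, and start with the vectors of Lemma 4.2, so that $z=\sum_i\mu_iu_i$ with $\mu\ge0$. While the index exceeds one, take $v$ from Lemma 4.3. Choose $j$ minimizing $\mu_j/\alpha_j$ subject to $\alpha_j>0$, and replace $u_j$ by $v$. By Cramer's rule the $\mu_i$ are linear forms in $z$ with short rational coefficients. After clearing denominators, $j$ can therefore be chosen additively.

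The new vectors are linearly independent and $N$-conformal to $z$. Their cone contains $z$, because

$$z=\frac{\mu_j}{\alpha_j}v+\sum_{i\ne j}\Big(\mu_i-\alpha_i\frac{\mu_j}{\alpha_j}\Big)u_i .$$

The index is multiplied by $\alpha_j\le1-1/(2k)$. The initial index is at most $\prod_i\|u_i\|_1$, so the number of rounds is polynomial. A round multiplies the largest norm by at most $k$, so the vectors remain short.

At the end the $u_i$ form a basis of $L$, and thus extend to a basis of $\mathbb Z^n$. The Hermite normal form gives a short integer left inverse of the matrix $(u_1,\dots,u_k)$. Applying it to $z$ computes the coefficients additively, and they are non-negative integers. Discard the terms with coefficient zero. ∎

## 5 From polynomial to strongly polynomial time

The following preprocessing depends on neither $A$ nor $w$. Apart from $m$ exact divisions by $\ell$, it is additive.

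**Theorem 5.1.** *Given $B$ and $\Delta$ in binary, and $b\in\mathbb Z^m$ with its residue modulo $\Lambda$, one can find in strongly polynomial time a representation*

$$b=b_0+\lambda_1b_1+\dots+\lambda_kb_k,\qquad k\le m,$$

*with short vectors $b_0\in b+\Lambda$ and $b_1,\dots,b_k\in\Lambda$, and positive integers $\lambda_i$, that has the following property. Every $\Lambda$-integral program with $m$ rows and matrix entries in $[-\Delta,\Delta]$ satisfies*

$$\nu(b)=\nu(b_0)+\lambda_1\nu(b_1)+\dots+\lambda_k\nu(b_k). \tag{2}$$

*Proof.* Put

$$H=m!\,\Delta^m,\qquad N_0=mH\ell\Delta(2\Delta+1)^m,\qquad N=N_0\big(1+m\ell+m\max_{i,j}|B_{ij}|\big).$$

Compute $\beta=B^{-1}(b-\rho)$, and apply Theorem 4.1 to $(\beta,1)\in\mathbb Z^{m+1}$. The last coordinates of the resulting vectors are non-negative integers, and the coefficients are positive integers. The representation must therefore have the form

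$$(\beta,1)=(v_0,1)+\sum_{i=1}^k\lambda_i(v_i,0).$$

Define $b_0=\rho+Bv_0$ and $b_i=Bv_i$ for $i\ge1$. Let $h\in\mathbb Z^m$ and $\eta\in\mathbb Z$ satisfy $\|h\|_\infty,|\eta|\le N_0$. Conformality, applied to the vector $(hB,\ h\rho-\eta)$, gives

$$hb\ge\eta\quad\Longrightarrow\quad hb_0\ge\eta\ \text{ and }\ hb_i\ge0\ \ (i\ge1). \tag{3}$$

Now fix a program as in the statement. Among equal columns we may keep just one of largest weight, without changing $\nu$ or $\nu^*$. So assume $|\mathcal P|\le(2\Delta+1)^m$. The inequality $\ge$ in (2) follows by adding solutions.

For the converse we may assume that $\mathrm{IP}(b)$ has an optimum $x$. Write $x=\ell x'+r$ with $x',r\in\mathbb N^{\mathcal P}$ and all $r_P<\ell$. Put $d=b-Ar=\ell Ax'$. Then $d\in\Lambda$ and

$$\nu(b)\le wr+\nu^*(d). \tag{4}$$

Take a basic optimum of $\mathrm{LP}(d)$ and a dual optimum $y$. Let $C$ be the cone generated by the columns in the support of this basic optimum. These columns are tight at $y$, so $\nu^*(c)=yc$ for every $c\in C$.

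They are also linearly independent. Extend them by unit vectors to a non-singular matrix. The rows of its adjugate, with suitable signs, describe $C$ by inequalities $hc\ge0$ with $h$ integral and $\|h\|_\infty\le H$.

For each of these $h$ we have $hb\ge hAr$, since $d\in C$. Moreover $|hAr|\le N_0$. By (3), the vectors $b_0-Ar,\ b_1,\dots,b_k$ all belong to $C$. They also belong to $\Lambda$, so $\Lambda$-integrality gives

$$\nu(b_0)\ge wr+y(b_0-Ar),\qquad \nu(b_i)=yb_i\quad(i\ge1).$$

Thus the right-hand side of (2) is at least $wr+yd=wr+\nu^*(d)$. Now (4) completes the proof. ∎

**Theorem 5.2.** *For a family of programs, the following are equivalent.*

1. *$\mathrm{IP}(b)$ is solvable in strongly polynomial time when $b$ is given with its residue modulo $\Lambda$.*
2. *$\mathrm{IP}(b)$ is solvable in polynomial time, and every program of the family is $\Lambda$-integral.*

*Proof.* Assume 2. Apply Theorem 5.1 with a bound $\Delta=2^{poly(|I|)}$, and run the polynomial algorithm on the short vectors $b_0,\dots,b_k$. By (2), if one of these problems is infeasible, then so is $\mathrm{IP}(b)$. Otherwise their optima $x_i$ give the optimum $x_0+\sum_i\lambda_ix_i$.

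Assume 1. Residues can be computed in polynomial time, so there is a polynomial algorithm. Fix a program and a vector $b\in\Lambda$ for which $\mathrm{LP}(b)$ is feasible. Run the strongly polynomial algorithm on $tb$, with residue zero, for $t=1,2,\dots$. The number of steps is bounded independently of $t$.

A rational function of $t$ has constant sign for large $t$. By induction on the steps, the algorithm therefore follows the same computation path for all large $t$, and every number it computes is a fixed rational function of $t$.

Since $\mathrm{LP}(b)$ has a rational optimum, $\nu(tb)=t\nu^*(b)$ holds for infinitely many $t$. So the path ends by returning a solution $x(t)$. The rational function $wx(t)$ agrees with $t\nu^*(b)$ infinitely often, and hence identically.

Each $x_P(t)$ is eventually constant or strictly monotone. It cannot decrease forever, as its values lie in $\mathbb N$. For large $t$, the vector $x(t+1)-x(t)$ is thus non-negative and integral. It is a solution for $b$ of weight $\nu^*(b)$, which proves $\nu(b)=\nu^*(b)$. ∎

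### 5.1 Weights given as numbers

So far the weights were determined by the bits $I$. The usual argument of Frank and Tardos removes this restriction.

**Lemma 5.3.** *Let $w_P=\theta u_P$, where $\theta$ is a vector of integer input numbers and $u_P$ is an integer vector computable in polynomial time from $I$ and $P$. An additive strongly polynomial algorithm finds a short integer vector $\theta'$, with the same signs as $\theta$, such that $\theta$ and $\theta'$ give the same optimal solutions of $\mathrm{LP}(b)$ and of $\mathrm{IP}(b)$, for every $b$.*

*Proof.* Let $\mathcal G$ be the set of integer vectors $g$ with $Ag=0$ and $\|g\|_\infty\le|\mathcal P|\,m!\,\Delta^m$. The difference of two solutions is a non-negative combination of members of $\mathcal G$ that agree with it in sign. For integral solutions the coefficients can be chosen integral [6]. So a solution $x$ is non-optimal exactly when some $g\in\mathcal G$ has $wg>0$ and $x+\varepsilon g\ge0$. Here $\varepsilon=1$ for the IP, and $\varepsilon>0$ is arbitrary for the LP.

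The optimal solutions thus depend only on the signs of the numbers $\theta\sum_Pg_Pu_P$. The entries of the vectors $\sum_Pg_Pu_P$ are bounded by a short $N$, because $\log|\mathcal P|$ is polynomial. Apply Theorem 4.1 to $\theta$. The vector $\theta'=\sum_iv_i$ preserves all these signs, and those of $\theta$ itself. ∎

### 5.2 Exponentially many constraints

Theorem 5.2 also holds for programs $\max\{wx: Ax=b,\ Gx\ge0,\ x\in\mathbb Z^n\}$ with bounded relaxations. Here $n$ is polynomial, and $G$ may have any number of rows with short integer entries.

Indeed, the integer points of the cone $Gx\ge0$ are the non-negative integral combinations of finitely many short integer vectors $g$ [19, Chapters 16 and 17]. The columns $Ag$ with weights $wg$ define a program with the same $\nu$ and $\nu^*$. Hence (2) holds, and the algorithm never needs these columns. In the proof of necessity, apply the monotonicity argument to the entries of $Gx(t)$.

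## 6 A general proximity lemma

In this section $(A,w)$ is an inequality program, so $D\subseteq\mathbb R^m_+$ has vertices. We say that the program has *steepness at most $\kappa$* if every bounded or unbounded edge of $D$ has an integral direction vector $h$ with $\|h\|_\infty\le\kappa$.

We first show that, for packing programs, $1/q$-integrality forces small steepness in two situations. Call a packing program *$1/q$-integral under costs* if, for every $\gamma\in\mathbb Q^m_+$, it is $1/q$-integral after the weight of each non-slack column is changed to $w_P-\gamma a_P$.

**Lemma 6.1.**

1. *A $1/q$-integral packing program with all weights at most $W$, where $W\ge1$, has steepness at most $qW$.*
2. *A packing program that is $1/q$-integral under costs has steepness at most $q$.*

The first part uses the Edmonds–Giles argument (see [19, Chapter 22]). The second is an analogue, for the tight columns only, of the relation between fractionality and circuit imbalances in [9, Section 3].

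*Proof.* 1. Let $y$ be a vertex of $D$. The cone of the columns tight at $y$ is full-dimensional. So for each row $v$, it contains integer points $c$ and $c+\chi_v$. Then $y_v=\nu^*(c+\chi_v)-\nu^*(c)\in\frac1q\mathbb Z$. Some tight column has $a_P(v)\ge1$, which gives $0\le y_v\le ya_P=w_P\le W$.

For a bounded edge with ends $y,y'$, take $h=q(y-y')$. The direction of an unbounded edge is an extreme ray of the recession cone $\mathbb R^m_+$, so it is a unit vector.

2. Let $y$ be a rational point in the relative interior of an edge. Let $h$ be an integral direction of the edge whose entries have greatest common divisor one. Let $\mathcal T$ be the set of non-slack columns tight at $y$. Up to scaling, $h$ is the only non-zero vector that is orthogonal to $\mathcal T$ and vanishes wherever $y$ does.

Fix $v\in\mathrm{supp}(h)$ and put $U=\mathrm{supp}(h)-v$. We show that $h_v$ divides $q$. This is clear if $U=\emptyset$. Otherwise, no non-zero vector supported in $U$ is orthogonal to $\mathcal T$. Hence the projection of $\mathrm{cone}(\mathcal T)$ to $\mathbb R^U$ is full-dimensional.

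Let $\gamma$ be zero on $U$ and equal to $y$ elsewhere. Then $y'=y-\gamma$ is dual feasible for the program with costs $\gamma$. Its tight columns are those in $\mathcal T$ and the slacks outside $U$.

Take an integer point $c_U$ of the projected cone, and extend it to a vector $c$ by large integers outside $U$. Then $c$ is a non-negative combination of columns tight at $y'$. So every optimum for $c$, with costs $\gamma$, uses only these columns. Choose a $1/q$-integral optimum $x$, and put $z=\sum_{P\in\mathcal T}x_Pa_P$. We have $z_U=c_U$, $hz=0$ and $qz\in\mathbb Z^m$. Thus $h_v$ divides $q\,h_Uc_U$.

For $u\in U$, apply this to two integer points $c_U$ and $c_U+\chi_u$ of the projected cone. It follows that $h_v$ divides $qh_u$. So $h_v$ divides every entry of $qh$, and therefore divides $q$. ∎

Next we show that small steepness makes the LP stable.

**Lemma 6.2.** *Let the steepness be at most $\kappa$. If $\mathrm{LP}(c)$ has an optimum with $x_P\ge t\ge0$, and $\mathrm{LP}(c')$ is feasible, then $\mathrm{LP}(c')$ has an optimum with $x_P\ge t-\kappa\|c-c'\|_1$.*

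*Proof.* For $d\in\mathrm{cone}(A)$, let $\mu(d)$ be the largest $\tau\in[0,t]$ such that some optimum of $\mathrm{LP}(d)$ has $x_P\ge\tau$. For a vertex $y$ of $D$, let $C_y$ be the cone of the columns tight at $y$. These finitely many closed convex cones cover the convex set $\mathrm{cone}(A)$. It therefore suffices to prove that $\mu$ is $\kappa$-Lipschitz in the $1$-norm on each $C_y$.

For $d\in C_y$, the optima of $\mathrm{LP}(d)$ are exactly the non-negative representations of $d$ by columns tight at $y$. If $P$ is not tight, then $\mu=0$ on $C_y$.

Suppose that $P$ is tight. By Farkas' lemma, $C_y$ is described by the inequalities $hd\ge0$, where $h$ runs through the directions of the edges leaving $y$. Choose these integral with $\|h\|_\infty\le\kappa$. Now $\mu(d)$ is the largest $\tau\le t$ with $d-\tau a_P\in C_y$. That is, $\mu(d)$ is the minimum of $t$ and of the ratios $hd/ha_P$ with $ha_P>0$. The denominators are at least one, so each ratio is $\kappa$-Lipschitz. ∎

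We also need a known support bound [8, 1], whose short proof we recall. Let $s$ be the largest integer with $2^s\le(2s\Delta+1)^m$. Thus $s=O(m\log(2m\Delta))$.

**Claim 6.3.** *A feasible $\mathrm{IP}(b)$ has an optimum with at most $s$ non-zero entries.*

*Proof.* Take the lexicographically smallest optimum $x$. If its support had more than $s$ elements, then two distinct subsets of it would have the same column sum. The difference $g$ of their incidence vectors makes both $x+g$ and $x-g$ feasible. Both are then optimal, and one is lexicographically smaller than $x$. ∎

**Lemma 6.4 (General Proximity Lemma).** *Consider a $1/q$-integral inequality program of steepness at most $\kappa$. Let $x^*$ be an optimum of $\mathrm{LP}(c)$, let $\mathrm{IP}(b)$ be feasible, and let*

$$K\ge q+\kappa\big(\|b-c\|_1+qsm\Delta\big).$$

*If $\bar x\in\mathbb N^{\mathcal P}$ satisfies $\bar x_P\le\max\{0,x^*_P-K\}$ for all $P$, then*

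$$\nu(b)=w\bar x+\nu(b-A\bar x).$$

*Proof.* We use induction on $\|\bar x\|_1$, the case $\bar x=0$ being trivial. Choose $P$ with $\bar x_P\ge1$, so that $x^*_P\ge K+1$.

Take an optimum of $\mathrm{IP}(b)$ as in Claim 6.3. Write it as $qx'+r$, with $x',r\in\mathbb N^{\mathcal P}$ and all entries of $r$ less than $q$. Put $d=b-Ar=qAx'$. Then $\mathrm{LP}(d)$ is feasible, and

$$\nu(b)\le wr+\nu^*(d),\qquad \|d-c\|_1\le\|b-c\|_1+qsm\Delta.$$

By Lemma 6.2, $\mathrm{LP}(d)$ has an optimum with $x_P\ge q$. Since $d-qa_P\in q\mathbb Z^m$, we get

$$\nu^*(d)=qw_P+\nu^*(d-qa_P)=qw_P+\nu(d-qa_P).$$

Adding $r+q\chi_P$ to an optimum of $\mathrm{IP}(d-qa_P)$ thus gives an optimum of $\mathrm{IP}(b)$ that uses $P$. Consequently $\nu(b)=w_P+\nu(b-a_P)$.

The vector $x^*-\chi_P$ is optimal for $\mathrm{LP}(c-a_P)$. Apply the induction hypothesis to $b-a_P$, $c-a_P$, $x^*-\chi_P$ and $\bar x-\chi_P$. ∎

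## 7 From pseudo-polynomial to strongly polynomial time

**Theorem 7.1.** *Consider a family of $1/q$-integral inequality programs in which $q$, $\Delta$ and the steepness are bounded by a polynomial in $|I|$. If $\mathrm{IP}(b)$ is solvable in pseudo-polynomial time, then it is solvable in polynomial time. Given $b$ modulo $q$, it is solvable in strongly polynomial time.*

*Proof.* By Theorem 5.2 it suffices to give a polynomial algorithm, so we may use rounding. We scale the right-hand side. Let $\kappa$ be the bound on the steepness, and put $K=q+\kappa(qm+qsm\Delta)$.

The basic step takes an optimum of $\mathrm{LP}(c)$ and an integer vector $\hat b$ with $\|\hat b-c\|_1\le qm$, and solves $\mathrm{IP}(\hat b)$. First find a basic solution $x^*$ of $\mathrm{LP}(c)$ within the support of the given optimum. It has at most $m$ non-zero entries, and it is optimal by complementary slackness. Put $\bar x_P=\lfloor\max\{0,x^*_P-K\}\rfloor$. Then

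$$\|\hat b-A\bar x\|_1\le\|\hat b-c\|_1+\|A(x^*-\bar x)\|_1\le qm+m^2\Delta(K+1).$$

This bound is polynomial in $|I|$, so the pseudo-polynomial algorithm solves $\mathrm{IP}(\hat b-A\bar x)$ in polynomial time. By Lemma 6.4, if this problem is infeasible, then so is $\mathrm{IP}(\hat b)$. Otherwise, adding $\bar x$ to its optimum gives an optimum of $\mathrm{IP}(\hat b)$.

Let $J\ge0$ be least with $2^J\ge\|b\|_\infty$, and define

$$c_j=q\left\lceil\frac{b}{q2^j}\right\rceil\qquad(j=0,\dots,J).$$

Since $\|c_J\|_\infty\le q$, we can solve $\mathrm{IP}(c_J)$ directly. As $c_j\in q\mathbb Z^m$, an optimum $x$ of $\mathrm{IP}(c_j)$ is optimal for $\mathrm{LP}(c_j)$, and so $2x$ is optimal for $\mathrm{LP}(2c_j)$. We have $\|c_{j-1}-2c_j\|_1\le qm$, so one basic step solves $\mathrm{IP}(c_{j-1})$. Finally $\|b-c_0\|_1\le qm$, and one more step solves $\mathrm{IP}(b)$.

If $\mathrm{IP}(b)$ is feasible, then so is every $\mathrm{LP}(c_j)$, because $c_j\ge b/2^j$ and slacks are available. By $1/q$-integrality, every $\mathrm{IP}(c_j)$ is then feasible too. So we may report infeasibility as soon as we encounter it. ∎

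Combining this with Lemma 6.1 and Theorem 5.2, we obtain the following.

**Corollary 7.2.** *Consider a family of packing programs, with $q$ and $\Delta$ bounded by a polynomial in $|I|$.*

1. *Suppose that the weights are polynomially bounded. Then $\mathrm{IP}(b)$ is solvable in strongly polynomial time, given $b$ modulo $q$, if and only if the programs are $1/q$-integral and there is a pseudo-polynomial algorithm.*
2. *Suppose that the programs are $1/q$-integral under costs, and there is a pseudo-polynomial algorithm, whose running time is thus polynomial in the bit size of the weights. Then $\mathrm{IP}(b)$ is solvable in strongly polynomial time, given $b$ modulo $q$.*

### 7.1 An example showing that fractionality matters

Small matrix entries alone do not suffice in Theorem 7.1, unless P = NP. To see this, we use a Chinese remainder encoding in the manner of Stockmeyer and Meyer [21]. Assign the first $|V|$ odd primes $p_u$ to the nodes of a graph $(V,E)$. Consider non-negative integers $x,y_u,y_{uv}$ with

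$$x\le\prod_{u\in V}p_u,\qquad 0\le x-p_uy_u\le2\quad(u\in V),\qquad 3\le x-p_up_vy_{uv}\le p_up_v-1\quad(uv\in E).$$

These constraints say that the residues $x\bmod p_u$ form a proper $3$-colouring. The matrix entries are polynomially bounded. For arbitrary right-hand sides, trying all values of $x$ is a pseudo-polynomial algorithm.

## 8 Applications

### 8.1 Totally dual integral systems

Our first application is an integral counterpart of Tardos' theorem [22].

**Theorem 8.1.** *Let $A$ be an explicitly given integer matrix, and let $w,b$ be integer vectors such that $yA\ge w$ is feasible and TDI. Then an additive algorithm solves $\mathrm{IP}(b)$ in a number of steps polynomial in the bit size of $A$ alone.*

*Proof.* Replace $w$ by a short vector, using Lemma 5.3. The optimal solutions of every $\mathrm{LP}(b)$ are unchanged, so the dual system remains feasible and TDI. Chandrasekaran [5] showed that integral dual optima of TDI systems with integer matrices can be found in polynomial time; see also [19, Chapter 22]. Apply Theorem 5.2 with $\Lambda=\mathbb Z^m$. No residue and no division is needed. ∎

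### 8.2 Node-capacitated multiflows

We return to the problem of [18], now allowing costs. Consider a graph with terminals $T$, capacities $c\in\mathbb N^V$, costs $\gamma\in\mathbb N^V$ and a reward $\theta_0\in\mathbb N$. Give each $T$-path $P$ the weight $\theta_0-\gamma(V(P))$.

**Corollary 8.2.** *A maximum weight integral node-capacitated packing of $T$-paths can be found in strongly polynomial time, given the parities of $c$. A maximum weight half-integral packing can be found in strongly polynomial time without them.*

*Proof.* By Lemma 5.3 we may assume that $\theta_0$ and $\gamma$ are short. Babenko and Karzanov [2, Theorem 2.1] proved that the LP has a half-integral optimum for all integral capacities and all non-negative rational rewards and costs. So the program is $1/2$-integral under costs.

For a pseudo-polynomial algorithm, replace every node $v$ by $c(v)$ copies, and let the copies of each terminal form one class. For any prescribed number of disjoint paths joining different classes, a cheapest such system can be found in polynomial time. This follows from Yamaguchi's reduction [23] to weighted linear matroid parity and the algorithm of Iwata and Kobayashi [13]. The image of each path in the original graph contains a $T$-path of no greater cost. Trying every number of paths gives the optimum.

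Now apply Corollary 7.2. For the half-integral problem, solve the integral problem for $2c$ and halve the result. ∎

The case $\theta_0=1$, $\gamma=0$ gives the two theorems of [18].

### 8.3 Capacitated linear matroid parity

Let a non-empty set $S$ be partitioned into a set $E$ of pairs, with weights $\theta\in\mathbb Z^E$. Let $M_1,\dots,M_t$ be matroids on $S$, with rank functions $r_i$ and capacities $c_i\in\mathbb N$. They are represented over a common field, either $\mathbb Q$ or a fixed finite field, by matrices that are part of the input bits.

For $x\in\mathbb R^E$, let $\tilde x\in\mathbb R^S$ take the value $x_e$ on both elements of $e$. The problem is

$$\max\Big\{\theta x:\ x\in\mathbb N^E,\ \ \tilde x(U)\le\sum_ic_ir_i(U)\ \text{ for all }U\subseteq S\Big\}. \tag{5}$$

For $t=1$ and $c_1=1$ this is weighted linear matroid parity. Weighted $b$-matching arises when $S$ is the set of half-edges of a graph, and each node has the rank one matroid whose non-loops are its half-edges.

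**Theorem 8.3.** *Problem (5) is solvable in polynomial time. With $c$ and $\theta$ given as numbers, it is solvable in strongly polynomial time, given the parities of $c$.*

*Proof.* Define an inequality program with row set $S\cup\{1,\dots,t\}$. A pair $e$ gives the column $\chi_e$ of weight $\theta_e$. An independent set $F$ of $M_i$ gives the column $\chi_i-\chi_F$ of weight zero; for $F=\emptyset$ this is the slack of row $i$. We have $\Delta=1$, and the dual polyhedron consists of the vectors $(\pi,y)\ge0$ with

$$\pi(e)\ge\theta_e\quad(e\in E),\qquad y_i\ge\pi(F)\quad(F\text{ independent in }M_i).$$

It is non-empty. By Lemma 5.3 we may assume that $\theta$ is short.

Write the right-hand side as $(d,c)$, where $d\in\mathbb Z^S$. Feasibility requires $c\ge0$. Put $f=\sum_ic_ir_i$. By the polymatroid sum theorem [20, Chapter 44], a vector $x\ge0$ extends to a solution exactly when the positive part of $\tilde x-d$ lies in the polymatroid of $f$. If $x$ is integral, the extension can be chosen integral. Since $f$ is monotone, the condition is equivalent to $\tilde x\in Q$, where

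$$Q=\{z\in\mathbb R^S_+ : z(U)\le f(U)+d(U)\text{ for all }U\subseteq S\}.$$

Thus $d=0$ gives (5). We check the hypotheses of Theorem 7.1.

*Half-integrality.* Let $(d,c)$ be even and $Q\neq\emptyset$. Then $Q'=\frac12Q$ is an integral polymatroid. Let $\sigma$ exchange the two coordinates of every pair. By Edmonds' polymatroid intersection theorem [20, Chapter 46], the maximum of $\sum_e\theta_ez(e)$ over $Q'\cap\sigma Q'$ is attained by an integral $z$. Put $x_e=z(e)$. Then $\tilde x=z+\sigma z\in Q$. Every fractional solution $x'$ gives a point $\frac12\tilde x'\in Q'\cap\sigma Q'$ of value $\theta x'$. So the integral vector $x$ is optimal for the LP.

*Steepness.* Let $(\pi,y)$ lie in the relative interior of an edge of $D$. The directions $(h,\eta)$ of the edge are the solutions of the homogeneous equations given by the tight columns. Pairs and slacks in $S$ give equations $h_u+h_v=0$ and $h_u=0$.

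If $M_i$ has no tight independent set, then $\eta_i$ is free. Otherwise its tight sets are the vertices of the face of the independence polytope that maximizes $\pi$. The equations then say that $h$ is constant on this face, with value $\eta_i$. The edges of a matroid independence polytope have directions $\chi_u$ or $\chi_u-\chi_v$. So constancy is expressed by equations $h_u=0$ and $h_u=h_v$.

The solution space therefore has a basis of integer vectors with $h\in\{0,\pm1\}^S$ and $|\eta_i|\le|S|$. Since it is one-dimensional, the steepness is at most $|S|$.

*A pseudo-polynomial algorithm.* Form the direct sum of $c_i$ copies of each $M_i$, and label each element by its original in $S$. If $d_u>0$, add $d_u$ coloops labelled $u$. For $e=\{u,v\}\in E$, let any two elements labelled $u$ and $v$ form a line of weight $\theta_e$. If $d_u<0$, add $-d_u$ unlabelled coloops, called demands. Each of them forms a line of weight zero with every element labelled $u$.

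The integral solutions $x$ correspond to the sets of disjoint lines that have independent union and cover all demands. Add a large constant to the weights of the lines containing a demand, and use parallel copies of elements to make the lines disjoint. This gives an instance of weighted linear matroid parity of size $poly(|I|,\|(d,c)\|_1)$, which is solvable in polynomial time [13]. If its optimum misses a demand, then the program is infeasible.

Theorem 7.1 now applies with $q=2$. ∎

## 9 Conclusion

Under the hypotheses of Theorem 7.1, the complete algorithm is as follows. Diophantine approximation and stellar subdivisions write the right-hand side as a non-negative integral combination of at most $m+1$ short vectors. This is the only place where the residues are used. Each short problem is solved by scaling, with one call to the pseudo-polynomial algorithm per phase. The optima are then added with the coefficients of the combination.

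If a polynomial algorithm is already available, the scaling is unnecessary, and $\Lambda$-integrality is the only further hypothesis. By Theorem 5.2, that hypothesis is also necessary.
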